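# A threshold theorem for the dissipative stabilization of finite-energy grid states of many oscillators

Claude

*Autonomous unpublished manuscript*

## Abstract

Sellem, Campagne-Ibarcq, Mirrahimi, Sarlette and Rouchon stabilize one Gottesman–Kitaev–Preskill (GKP) qubit with Lindblad operators of the form "finite-energy stabilizer minus identity". We prove that operators of this same form suffice for a threshold theorem. We construct codes storing a number of qubits proportional to the number $n$ of oscillators, with a bounded number of dissipators per mode and of modes per dissipator. Fix a small enough finite-energy parameter $\varepsilon$, and add few-mode Markovian noise such as photon loss, dephasing, Kerr terms or random displacements. Below a noise threshold independent of $n$, the storage error at time $t$ is at most $C(1+t)e^{-cn}$ in diamond norm. The dynamics is time-independent, involves no measurement, and is treated rigorously in infinite dimension. Encoding and final readout are assumed ideal, the couplings are not geometrically local, and the constants are not explicit.

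## 1 Introduction

Quantum error correction (QEC) is scalable when it has a threshold: with fixed components and fixed noise, a larger code stores information for a longer time. Autonomous QEC replaces measurement and feedback by engineered dissipation. For the grid states of Gottesman, Kitaev and Preskill [2], Sellem et al. [1] proposed a particularly simple design. Each stabilizer $S$ is replaced by its finite-energy version $E_\varepsilon SE_\varepsilon^{-1}$ (see also [3]), and the identity is subtracted. They obtained a formal exponential Lyapunov estimate for one noiseless oscillator, and observed numerically a strong protection against photon loss.

Later work on this design concerns one mode. For simplified dissipators, periodic observables obey a closed diffusion equation, which yields logical error rates under quadrature noise [4, 5] and convergence rates [6]. Arrhenius laws have been derived for Hamiltonian GKP qubits [7, 8]. In these schemes a longer lifetime is obtained by improving the oscillator or its stabilization. Errors displacing it by half a lattice period are not corrected.

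Scalability is known in two other settings. Concatenated GKP codes have thresholds under active, clocked correction [9, 10]. Finite-dimensional systems can be protected passively or autonomously, by a thermal bath [11, 13, 15] or by jump operators that implement a local update rule [12, 14]. These results do not apply to the dissipators of [1]. Those dissipators are unbounded, they do not preserve the algebra of syndrome observables, and each involves a single stabilizer, so that none can compare several syndromes and choose a correction.

We show that they nevertheless correct errors collectively. To our knowledge, this is the first threshold theorem for a time-independent dissipative GKP memory with finite energy per mode. Section 2 defines the dynamics. Theorem 1 of section 3 gives an exponentially long memory time under two conditions on a classical potential. Theorem 2 of section 4 provides codes of constant rate meeting these conditions. Section 5 lists limitations and open issues. The proofs are in the appendices.

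## 2 Lindblad dissipators derived from the stabilizers of a concatenated code

Let $X=(Q,P)$ be the quadratures of $n$ oscillators, on $\mathcal H=L^2(\mathbb R^n)$. Let $D(x)$ be the displacement with $D(x)^\dagger XD(x)=X+x$. Put $E_\varepsilon=e^{-\varepsilon(|Q|^2+|P|^2)/2}$, $\hat c=\cosh\varepsilon$ and $s=\sinh\varepsilon$.

Take a CSS code with $n$ physical and $k$ logical qubits. It is given by a possibly redundant list of $Z$-checks and $X$-checks, each a set $a$ of qubits with a rate $\gamma_a$. We form a list of vectors $g\in\mathbb R^{2n}$ with rates $\gamma_g$:

* a $Z$-check $a$ gives the $2^{|a|}$ vectors $g=(u,0)$ with $u=\sqrt\pi\sum_{j\in a}\pm e_j$, each with rate $2^{-|a|}\gamma_a$;
* an $X$-check gives in the same way the vectors $g=(0,u)$;
* each mode gives the four *on-site* vectors $(\pm2\sqrt\pi e_j,0)$ and $(0,\pm2\sqrt\pi e_j)$, each with rate $\gamma_0/2$.

A family of such codes is *bounded* if, for some $\Delta\ge2$ independent of $n$, each check contains at most $\Delta$ qubits, each qubit lies in at most $\Delta$ checks, and $\gamma_a,\gamma_0\in[1/\Delta,\Delta]$.

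Set $(q_g,p_g)=(u\cdot Q,u\cdot P)$ if $g=(u,0)$, and $(q_g,p_g)=(u\cdot P,-u\cdot Q)$ if $g=(0,u)$. The Lindblad operators are
$$
V_g=U_g-I,\qquad U_g=E_\varepsilon e^{ig\cdot X}E_\varepsilon^{-1}=e^{i\hat cq_g-sp_g}. \tag{1}
$$
For one mode and no check, these are the four operators of [1].

Let $\mathsf J_\varepsilon:\mathbb C^2\to L^2(\mathbb R)$ send $|0\rangle$ and $|1\rangle$ to the images under $E_\varepsilon$ of the even and odd Dirac combs, with a common normalization. Its range consists of states with $O(1/\varepsilon)$ photons [1, 2]. Let $\mathsf J$ be the restriction of $\mathsf J_\varepsilon^{\otimes n}$ to the qubit code. Every $V_g$ vanishes on the range of $\mathsf J$, the finite-energy codespace. The encoding channel $\mathrm{Enc}$ is given by the isometry $\mathsf J(\mathsf J^\dagger\mathsf J)^{-1/2}$.

To describe the noise, put, for a finite set $S$ of modes and $a>0$,
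$$
\|\varphi\|_a=\sum_{j\in S}\big(\|e^{a|Q_j|}\varphi\|+\|e^{a|P_j|}\varphi\|\big).
$$
An operator $N$ on these modes is *tame* if for every $a>0$ there are $b,C>0$ with $\|N\varphi\|_b\le C\|\varphi\|_a$. Displacements and polynomials in the quadratures are tame (lemma 3), as are their sums and products.

A *noise model* is a finite list of tame operators together with a bound on the number of noise terms touching any one mode. The jump operators $N_\alpha$ and symmetric operators $H_\alpha$ below are copies of operators of this list, placed on arbitrary modes subject to that bound. With $\mathcal D_V(\rho)=V\rho V^\dagger-\frac12\{V^\dagger V,\rho\}$, we study
$$
\frac{d}{dt}\rho=\mathcal L(\rho)=\sum_g\gamma_g\mathcal D_{V_g}(\rho)+\sum_\alpha\kappa_\alpha\mathcal D_{N_\alpha}(\rho)-i\sum_\alpha\kappa'_\alpha[H_\alpha,\rho], \tag{2}
$$
where $0\le\kappa_\alpha\le\kappa$ and $|\kappa'_\alpha|\le\kappa$. We write $e^{t\mathcal L}$ for the minimal solution in the sense of Davies [20].

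## 3 Exponential memory time

The unitaries $e^{ig\cdot X}$ commute. Their joint spectrum is the syndrome torus $\mathbb R^{2n}/\Lambda^\perp$, where $\Lambda^\perp=\{x:\ g\cdot x\in2\pi\mathbb Z\text{ for all }g\}$. A $\Lambda^\perp$-periodic function $f$ therefore defines an operator $f(X)$, and $D(y)^\dagger f(X)D(y)=f(X+y)$.

Let $\Lambda$ be the lattice generated by the displacements that these unitaries perform. Then $2\sqrt\pi\,\mathbb Z^{2n}\subset\Lambda\subset\Lambda^\perp$, and $\Lambda^\perp/\Lambda$ labels the logical Pauli operators. Put
$$
\Phi(x)=\sum_g\gamma_g\big(1-\cos(g\cdot x)\big),\qquad\Gamma=\sum_g\gamma_g\,gg^T .
$$
Heuristically, for small $\varepsilon$ the syndrome follows the noisy gradient descent $dx=-\varepsilon\nabla\Phi\,dt+\varepsilon\Gamma^{1/2}dW$. We need this descent to remove errors.

Given $v,c_*>0$, let $\Omega$ be the union of the connected components of $\{\Phi<10vn\}$ that meet $\Lambda$. Write $A_-\ge0$ for the negative part of a symmetric matrix $A$. Our two conditions are:

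* **(A) Barrier.** $\Omega\cap\Lambda^\perp=\Lambda$.
* **(B) No traps.** $|\nabla\Phi|^2+\operatorname{Tr}(\nabla^2\Phi)_-\ge c_*n$ at every point of $\Omega$ where $\Phi\ge vn$.

Condition (B) is an extensive form of the strict saddle property used in optimization [19].

**Theorem 1.** *Consider a bounded family satisfying (A) and (B) with $v,c_*$ independent of $n$. There are $\varepsilon_0>0$ and readout channels $\mathrm{Dec}$, depending only on the family, with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ and every noise model there are $\kappa_0,c,C>0$, independent of $n$, such that for $\kappa\le\kappa_0$ the semigroup $e^{t\mathcal L}$ is trace preserving and*
$$
\big\|\mathrm{Dec}\circ e^{t\mathcal L}\circ\mathrm{Enc}-\mathrm{Id}\big\|_\diamond\le C(1+t)\,e^{-cn}\qquad\text{for all }t\ge0. \tag{3}
$$

The proof, in appendix A, builds an exponential Lyapunov weight from two parts. The first is $\Phi$ evaluated after a fixed number of gradient steps. It is nearly flat in stable directions and still concave at saddles, so the diffusion created by the dissipators lowers it. The second confines the quadratures. It grows slightly faster than quadratically near the origin, so that its heating cost is $o(\varepsilon^2)$ per mode, below the gain of order $\varepsilon^2$ at saddles.

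## 4 A threshold for photon loss and other local errors

Condition (B) is delicate. Quantum LDPC codes are usually decoded by flipping several qubits at once, whereas gradient descent must find a path without barriers.

**Theorem 2.** *There is a bounded family with $n\to\infty$ and $\inf k/n>0$ that satisfies (A) and (B) with $v,c_*$ independent of $n$.*

The construction, in appendix B, starts from the quantum Tanner codes of Leverrier and Zémor [16]. We store the local guesses of their decoder in additional qubits, and then change basis so that each decoding move becomes a single bit flip. Summing over all signs in section 2 makes the check part of $\Phi$ the multilinear extension of the weighted syndrome. Bit flips that lower the syndrome then become directions of negative curvature. Decoding by local descent of a potential appears in [17] and is studied in general in [18].

**Corollary.** *For this family and each fixed $\varepsilon\le\varepsilon_0$, there is $\kappa_0>0$ independent of $n$ such that, with photon loss at any rate $\kappa\le\kappa_0$ on every mode, equation (2) stores $k=\Theta(n)$ qubits for a time $e^{cn/2}$ with error $O(e^{-cn/2})$.*

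**Remark.** The same holds, with another $\kappa_0$, after adding photon gain, dephasing, self-Kerr terms, cross-Kerr terms of bounded degree, and the jump operators $e^{i\sqrt\pi Q_j}$ and $e^{i\sqrt\pi P_j}$. The last two act as logical errors on a single GKP mode.

## 5 Concluding remarks

The design rule of [1] is thus enough for scalable storage, at fixed squeezing and fixed dissipation rate per mode. The decoding is performed by the competition between dissipators that share modes.

The result concerns storage only. The map $\mathrm{Enc}$ and the single final use of $\mathrm{Dec}$ are ideal, and we do not prove convergence to the codespace from arbitrary states. The couplings follow an expander graph, and the constants produced by the proof are far from experimental values. Geometrically local versions, and the linearized dissipators of [5], would require further arguments.

## Appendix A. Proof of theorem 1

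Constants $c,C>0$ depend only on $\Delta,v,c_*$. Constants $c_\varepsilon,C_\varepsilon$ may also depend on $\varepsilon$ and on the noise model. None depends on $n$. We choose $\varepsilon$ small, then a parameter $\lambda>0$ small, then $\kappa_0$ small. We may assume $n$ large when proving (3), by increasing its prefactor. A reference system may be tensored in throughout.

### A.1 A modified potential

Fix $B$ with $B^{-1}\le\Gamma\le B$, so that $\|\nabla^2\Phi\|\le B$. Let $\Theta=4B^2/c_*$ and $h=\Theta/r$, with $r$ a large integer. Put
$$
\Psi(x)=x-h\nabla\Phi(x),\qquad F=\Phi\circ\Psi^r .
$$
Let $\xi_i$ and $A_i$ be the gradient and Hessian of $\Phi$ at $\Psi^i(x)$. Write $\xi=\xi_r$, $A=A_r$ and $J=(1-hA_{r-1})\cdots(1-hA_0)$. Then $\nabla F=J^T\xi$.

By locality, $\xi_{i+1}=(1-hA_i)\xi_i+O(h^2|\xi_i|)$. Hence $|\xi_i|\le C|\xi|$ and $J\xi_0=\xi+O(h|\xi|)$, with constants independent of $r$. We fix $r$ so large that $hB\le1$ and
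$$
\nabla\Phi\cdot\nabla F\ge\tfrac12|\xi|^2,\qquad|\nabla F|\le C|\xi|. \tag{4}
$$

Each component of $\Psi^r$ depends on boundedly many coordinates. Therefore $\operatorname{Tr}(\Gamma\nabla^2F)=\operatorname{Tr}(\Gamma J^TAJ)+O(\sqrt n|\xi|)$. The Hessian of $\Phi$ is Lipschitz in Frobenius norm, so $J-(1-hA)^r$ has Frobenius norm $O(|\xi|)$. Since $a(1-ha)^{2r}\le1/\Theta-a_-$ for $|a|\le B$, we get
$$
\operatorname{Tr}(\Gamma\nabla^2F)\le B^{-1}\big(c_*n/2-\operatorname{Tr}A_-\big)+C\sqrt n\,|\xi|. \tag{5}
$$

The set $\Omega'=(\Psi^r)^{-1}(\Omega)$ is a union of components of $\{F<10vn\}$. It contains $\Lambda$ and is $\Lambda$-invariant. By (A), it is disjoint from its translates by $\Lambda^\perp\setminus\Lambda$. For $1\le j\le10$ put
$$
\Omega_j=\{x\in\Omega':F(x)<jvn\}+\Lambda^\perp,\qquad\Pi_j=1_{\Omega_j}(X),\qquad\Pi_{\rm out}=I-\Pi_7 .
$$
Let $\vartheta=v/\sup\|\nabla F\|_\infty$. For $j\le9$, a translation of $\ell^1$-length at most $\vartheta n$ maps $\Omega'\cap\Omega_j$ into $\Omega'\cap\Omega_{j+1}$.

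Let $y\in\mathbb R^{2n}$ be Gaussian with independent centered coordinates of standard deviation $\vartheta/5$. Chernoff's bound gives
$$
\mathbb P(\|y\|_1>\vartheta n)\le e^{-2n}. \tag{6}
$$
Shifting $y$ by $z$ multiplies its density by $\varpi_z(y)=\exp\big(25(2z\cdot y-z\cdot z)/2\vartheta^2\big)$. This factor is entire in $z$, has mean one, and is bounded in $L^2$ for bounded complex $z$. Define
$$
G(x)=F(x)+14v\,\mathbb E\min\{n,\ \vartheta^{-1}\operatorname{dist}_{\ell^1}(x+y,\Omega_8)\}.
$$
Then $G\ge0$ is $\Lambda^\perp$-periodic. It is holomorphic on the tube $|\operatorname{Im}z|\le1$, where $\|\nabla G\|_\infty\le C$. By (6), $G-F$ and its first and second partial derivatives are $O(ne^{-n})$ on $\Omega_7$.

We also have
$$
G\le vn+C\ \text{ on }\Omega_1,\qquad G\ge7vn\ \text{ outside }\Omega_7. \tag{7}
$$
For the second bound, use $F$ on $\Omega_{10}\setminus\Omega_7$, and the added term outside $\Omega_{10}$.

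Choose $c_1>0$ with $c_1|\nabla F|^2\le|\xi|^2/4$, and set
$$
b=-\varepsilon\nabla\Phi\cdot\nabla G+c_1\varepsilon|\nabla G|^2+\tfrac{\varepsilon^2}2\operatorname{Tr}(\Gamma\nabla^2G).
$$
On $\Omega_7\setminus\Omega_1$, condition (B) gives $|\xi|^2+\operatorname{Tr}A_-\ge c_*n$. Combine this with (4), (5) and $C\varepsilon^2\sqrt n|\xi|\le\varepsilon|\xi|^2/8+C'\varepsilon^3n$. For small $\varepsilon$ and large $n$ we obtain
$$
b\le-c\varepsilon^2n\ \text{ on }\Omega_7\setminus\Omega_1,\qquad b\le C\varepsilon n\ \text{ everywhere}. \tag{8}
$$

### A.2 Drift estimates

Put
$$
\mathcal K(\varphi)=\sum_g\|(\cosh(sp_g)-1)\varphi\|^2,
$$
and let $\mathcal V$ be the Hilbert space with squared norm $\|\varphi\|^2+\mathcal K(\varphi)$. Glauber's identity gives
$$
U_g=e^{\nu}e^{i\hat cq_g}e^{-sp_g},\qquad\nu=-\hat cs|g|^2/2.
$$
Hence $\mathcal V$ is the common domain of the $U_g$, and $\sum_g\|U_g\varphi\|^2\le C(n\|\varphi\|^2+\mathcal K(\varphi))$.

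Define $z_g$ by $U_gXU_g^{-1}=X+z_g$. For $g=(u,0)$ and $g'=(0,u)$, it equals $isg-\hat cg'$. The functions $f$ considered below are periodic, or depend on $Q$ alone or on $P$ alone, and have bounded gradient on the tube. For them, $\delta_gf=f(X)-f(X+z_g)$ is a bounded operator. The expectation of $\mathcal D_{V_g}^*(f)$ in $\varphi\in\mathcal V$ is defined as
$$
\mathcal A_g(f)=\operatorname{Re}\langle V_g\varphi,(\delta_gf)U_g\varphi\rangle,\qquad\text{and we put}\quad\mathcal A(f)=\sum_g\gamma_g\mathcal A_g(f).
$$
In this subsection $\|\varphi\|=1$ and $\langle Y\rangle=\langle\varphi,Y\varphi\rangle$. We treat $g=(u,0)$. The other vectors follow from the rotation $(Q,P)\mapsto(P,-Q)$.

Write $\partial_g=g\cdot\nabla$ and
$$
d_g=\|(\cosh(sp_g)-1)\varphi\|^2+\|(\varepsilon q_g)^2\varphi\|^2 .
$$
The on-site terms of $\mathcal K$ give $\sum_gd_g\le C\mathcal K(\varphi)$.

**Lemma 1.** *Let $g=(u,0)$. Let $f$ be real on $\mathbb R^{2n}$, holomorphic on the tube with $\|\nabla f\|_\infty\le1$, and either $\Lambda^\perp$-periodic or a function of $Q$ alone. Then*
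$$
\tfrac12\big(\mathcal A_g(f)+\mathcal A_{-g}(f)\big)=\Big\langle-\varepsilon\sin(q_g)\,\partial_gf+\tfrac{\varepsilon^2}2\partial_g^2f\Big\rangle+O\Big(\varepsilon^{9/4}+\varepsilon d_g+\varepsilon\|(\partial_gf)\varphi\|\sqrt{d_g}\Big).
$$

*Proof.* Drop the index $g$ and write $\partial'=g'\cdot\nabla$. Call a term negligible if it is $O(\varepsilon^2(d^{1/4}+d+\varepsilon))$. Distinguishing $d\le\varepsilon$ from $d\ge\varepsilon$ shows that such a term is $O(\varepsilon^{9/4}+\varepsilon d)$. We have
$$
\|(e^{\pm sp}-1)\varphi\|^2\le C(\sqrt d+d),\qquad\|\varepsilon q\varphi\|\le d^{1/4}.
$$
So $e^{\pm sp}\varphi$ may be replaced by $\varphi$ in a matrix element of an operator of norm $O(\varepsilon^2)$, at negligible cost.

The function $f$ is invariant under translation by $g'$, and $\hat c-1=\varepsilon^2/2+O(\varepsilon^4)$. Hence
$$
\delta f=-i\varepsilon\,\partial f+\tfrac{\varepsilon^2}2(\partial^2f+\partial'f)+O(\varepsilon^3).
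$$
We split
$$
\mathcal A_g(f)=\langle U\varphi,(\operatorname{Re}\delta f)U\varphi\rangle-\operatorname{Re}\langle\varphi,(\delta f)U\varphi\rangle .
$$
The first term equals $\frac{\varepsilon^2}2\langle\partial^2f+\partial'f\rangle$ up to a negligible error.

In the second term, write $e^{i\hat cq}=e^{iq}e^{i(\hat c-1)q}$. Move $e^{i(\hat c-1)q}$ to the left, which changes $\delta f$ by $O(\varepsilon^3)$, and then replace it by $I$. This costs $O(\varepsilon^3\|q\varphi\|\,\|e^{-sp}\varphi\|)$, which is negligible. What remains is
$$
e^\nu\operatorname{Re}\Big\langle\Big(-\varepsilon\sin q\,\partial f+i\varepsilon\cos q\,\partial f-\tfrac{\varepsilon^2}2e^{iq}(\partial^2f+\partial'f)\Big)e^{-sp}\Big\rangle .
$$
We treat its three summands in turn.

* The coefficient $\sin q\,\partial f$ is even in $g$. Averaging over $\pm g$ turns $e^{-sp}$ into $\cosh sp$. The result is $-e^\nu\varepsilon\langle\sin q\,\partial f\rangle+O(\varepsilon\|(\partial f)\varphi\|\sqrt d)$.
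* For $f_1=\varepsilon\cos q\,\partial f$, we have $\operatorname{Re}\langle if_1e^{-sp}\rangle=\frac i2\langle(f_1(X)-f_1(X+isg))e^{-sp}\rangle$. Up to a negligible error, this is $\frac{\varepsilon^2}2\langle\cos q\,\partial^2f-|g|^2\sin q\,\partial f\rangle$.
* The last summand gives $-\frac{\varepsilon^2}2\langle\cos q\,(\partial^2f+\partial'f)\rangle$ up to a negligible error.

The terms $\cos q\,\partial^2f$ cancel. The terms containing $\partial'f$ are odd in $g$ and disappear on averaging. Finally, $e^\nu+\varepsilon|g|^2/2=1+O(\varepsilon^2)$. ∎

Apply the lemma to $G/C$, sum over $g$ and use Young's inequality. This gives
$$
\mathcal A(G)\le\langle b(X)\rangle+C\varepsilon^{9/4}n+C\varepsilon\mathcal K(\varphi). \tag{9}
$$

To absorb the last term, let $\beta=1/(2\Delta)$ and
$$
\tau(x)=\tanh(2\sqrt\pi sx),\qquad\varrho=(\tau^2+\varepsilon)^{1/2},\qquad\omega(x)=\varepsilon\int_0^x\tau\varrho^\beta .
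$$
Put $w(x)=\sum_j\omega(x_j)$ and $\mathbf w=w(Q)+w(P)$.

For small $\varepsilon$, the function $\omega$ is holomorphic on $|\operatorname{Im}x|\le2$. Bounded shifts of $x$ change $\tau$ by $O(\varepsilon)$, hence change $\varrho\ge\sqrt\varepsilon$ by a factor close to one. On that strip,
$$
|\omega'|\le C\varepsilon|\varrho|^{1+\beta},\qquad|\omega''|\le C\varepsilon^2|\varrho|^\beta .
$$
On the real line, $0\le\omega(x)\le C\varepsilon|x|$.

**Lemma 2.** *For small $\varepsilon$,* $\ \mathcal A(\mathbf w)\le C\varepsilon^{2+\beta/2}n-c\varepsilon\mathcal K(\varphi)$.

*Proof.* Consider the vectors $u=\ell\sum_{j\in a}\pm e_j$ of one $Z$-check, with $\ell=\sqrt\pi$, or of one on-site pair, with $\ell=2\sqrt\pi$ and $|a|=1$. Let $\mathbb E_u$ be the average over the signs, and $\varrho_j=\varrho(P_j)$.

We first treat $w(P)$. The operator $Y=e^{i\hat cu\cdot Q}$ shifts $P$ by $\hat cu$. Put $\nabla_uw=w(P+\hat cu)-w(P)$. Pairing $u$ with $-u$ gives the exact identity
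$$
\mathbb E_u\mathcal A_g(w(P))=\mathbb E_u\Big[e^{2\nu}\langle e^{-2su\cdot P}\nabla_uw\rangle+\operatorname{Re}\langle Yh_u(P)\rangle\Big],\qquad h_u=\nabla_uw\,\sinh(su\cdot P-\nu).
$$
By Cauchy–Schwarz, $|\langle Yh_u\rangle|\le\frac12\langle|h_u|(P)+|h_u|(P-\hat cu)\rangle$. Set $\Xi=\prod_{j\in a}\cosh(2s\ell P_j)$. By Taylor's formula, the average is at most the expectation of
$$
\mathbb E_u\Big[e^{-2su\cdot P}\,u\cdot\nabla w+|u\cdot\nabla w|\,|\sinh(su\cdot P)|\Big]+C\varepsilon^2\,\Xi\sum_{j\in a}\varrho_j^\beta . \tag{10}
$$

Introduce the vectors $\mathbf t=(\tanh2s\ell P_j)_{j\in a}$ and $\mathbf v=(\omega'(P_j))_{j\in a}$. The first average in (10) is $-\ell\,\Xi\,\mathbf v\cdot\mathbf t$. The second is at most $\ell|\mathbf v|\sqrt{(\Xi-1)/2}$. This is at most $\ell\,\Xi|\mathbf v||\mathbf t|/2$, because $2(\Xi-1)\le\Xi^2-1\le\Xi^2|\mathbf t|^2$.

We claim that $\mathbf v\cdot\mathbf t\ge\frac34|\mathbf v||\mathbf t|$. This is clear for an on-site pair. For a check, let $t_*=\max|t_j|$ and $\varrho_*=\max\varrho_j$. Then $|t_j|/t_*\le\varrho_j/\varrho_*\le1$. Since $x(1-x^\beta)\le\beta$ on $[0,1]$, we get $|v_j/(\varepsilon\varrho_*^\beta)-t_j|\le\beta t_*$. The vector $\mathbf v/(\varepsilon\varrho_*^\beta)$ thus lies within $|\mathbf t|/2$ of $\mathbf t$, which proves the claim.

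Also $|\mathbf v||\mathbf t|\ge\varepsilon\sum_j(\varrho_j^{2+\beta}-\varepsilon\varrho_j^\beta)$. Hence (10) is at most
$$
\Xi\sum_{j\in a}\big(-c\varepsilon\varrho_j^{2+\beta}+C\varepsilon^2\varrho_j^\beta\big)\le-c'\varepsilon\,\Xi\sum_{j\in a}\varrho_j^{2+\beta}+C'\varepsilon^{2+\beta/2}. \tag{11}
$$
For the last inequality, distinguish whether $\varrho_j^2$ exceeds a large multiple of $\varepsilon$, and note that $\Xi\ge2$ forces some $\varrho_j\ge c$.

The function $\Xi\sum_j\varrho_j^{2+\beta}$ dominates a constant multiple of $\sum_j\varrho_j^4+(\cosh(su\cdot P)-1)^2$. If all $|sP_j|\le1$, this follows from $\varrho_j\ge c|sP_j|$. Otherwise it follows from $\cosh(2su\cdot P)\le2^{|a|}\Xi$.

It remains to treat $w(Q)$. Lemma 1, applied to $w(Q)/(C\varepsilon)$, bounds its contribution by
$$
C\varepsilon^2\Big(\sum_{j\in a}\langle\varrho(Q_j)\rangle+\mathbb E_u\big(d_g+\sqrt{d_g}\big)\Big)+C\varepsilon^3 .
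$$
Use $\varepsilon^2\varrho\le\varepsilon^{13/6}+\varepsilon^{3/2}\varrho^4$ and $\varepsilon^2\sqrt{d_g}\le\varepsilon^{5/2}+\varepsilon^{3/2}d_g$. After summing over both types of vectors, the terms of order $\varepsilon^{3/2}$ are absorbed by (11). The others are $O(\varepsilon^{2+\beta/2}n)$, since $\beta\le1/4$. ∎

By (9) and lemma 2, we can fix a constant $\mu$, independent of $\varepsilon$, such that
$$
\mathcal A(G)+\mu\mathcal A(\mathbf w)\le\langle b(X)\rangle+C\varepsilon^{2+\beta/2}n-\varepsilon\mathcal K(\varphi). \tag{12}
$$

### A.3 The exponential weight

Set
$$
m_j=e^{\lambda\mu\omega(Q_j)}e^{\lambda\mu\omega(P_j)},\qquad m=\prod_jm_j,\qquad M(\lambda)=e^{\lambda G(X)}m .
$$
For $\lambda>0$, the operators $m^{-1}$, $M(\lambda)^{-1}$ and $M(-\lambda)=(M(\lambda)^{-1})^\dagger$ are contractions. They preserve $\mathcal V$, by the commutation rule recalled in appendix C.

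Let $O$ be one of the $U_g$, $N_\alpha$ or $H_\alpha$. We claim that
$$
O(\lambda):=M(\lambda)\,O\,M(\lambda)^{-1}=\sum_iT_i(\lambda)U_{g_i}. \tag{13}
$$
Here the sum has boundedly many terms, the $g_i$ involve only the modes of $O$, and the $T_i$ are holomorphic and bounded by $C_\varepsilon$ for $|\lambda|\le c_\varepsilon$. Precisely, for $\lambda>0$ the right side of (13) satisfies $OM(\lambda)^{-1}=M(\lambda)^{-1}O(\lambda)$ and $M(-\lambda)O=O(-\lambda)M(-\lambda)$ on $\mathcal V$.

First conjugate by $m$. For $U_g$ this gives
$$
\Big[e^{\lambda\mu w(Q)}\,e^{\lambda\mu\,\delta_gw(P)}\,e^{-\lambda\mu w(Q)}\Big]\,e^{\lambda\mu\,\delta_gw(Q)}\,U_g ,
$$
and the bracket is bounded by lemma 3(b), applied mode by mode.

For a tame $O$ on modes $S$, lemma 3(a) shows that $mOm^{-1}$ is holomorphic in $\lambda$ and bounded from the norm $\|\cdot\|_{2\sqrt\pi s}$ to $\mathcal H$. That norm is equivalent to $(\sum\|U_{g_i}\varphi\|^2)^{1/2}$, summed over the on-site vectors of $S$. So $mOm^{-1}=\sum T_iU_{g_i}$, with bounded $T_i$ acting on $S$.

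Next conjugate by $e^{\lambda G}$. A term $TU_g$ becomes $(e^{\lambda G}Te^{-\lambda G})e^{\lambda\delta_gG}U_g$, and lemma 3(c) proves (13).

Let $L$ run over $\sqrt{\gamma_g}V_g$ and $\sqrt{\kappa_\alpha}N_\alpha$, and let $H=\sum\kappa'_\alpha H_\alpha$. Define
$$
\mathcal Q(\varphi)=\sum_L\operatorname{Re}\big\langle(L(\lambda)-L(-\lambda))\varphi,L(\lambda)\varphi\big\rangle+2\operatorname{Im}\langle\varphi,H(\lambda)\varphi\rangle .
$$
The derivative of $U_g(\lambda)$ at zero is $(\delta_gG+\mu\delta_g\mathbf w)U_g$. Taylor's formula in (13) therefore gives
$$
\mathcal Q(\varphi)\le2\lambda\big(\mathcal A(G)+\mu\mathcal A(\mathbf w)\big)+C_\varepsilon(\lambda^2+\lambda\kappa)\big(n\|\varphi\|^2+\mathcal K(\varphi)\big).
$$
For small $\lambda$ and $\kappa$, estimates (8) and (12) yield
$$
\mathcal Q(\varphi)\le-c_\varepsilon\lambda\big(n\|\varphi\|^2+\mathcal K(\varphi)\big)+n\|\Pi_1\varphi\|^2+n\|\Pi_{\rm out}\varphi\|^2. \tag{14}
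$$
Let $\mathcal Q_0$ be the same form with $G$ replaced by zero. Lemma 2 gives, for every $n$,
$$
\mathcal Q_0(\chi)\le c\lambda\varepsilon\big(\varepsilon n\|\chi\|^2-\mathcal K(\chi)\big). \tag{15}
$$

### A.4 Well-posedness

We use the variational theory of stochastic equations [21, theorems 4.2.4 and 4.2.5]. Let $\mathsf A:\mathcal V\to\mathcal V'$ and finitely many $\mathsf B_L:\mathcal V\to\mathcal H$ be bounded linear maps such that
$$
\sum_L\|\mathsf B_L\varphi\|^2-2\operatorname{Re}\langle\varphi,\mathsf A\varphi\rangle\le C\|\varphi\|^2-c\|\varphi\|_{\mathcal V}^2 .
$$
Then $d\varphi=-\mathsf A\varphi\,dt+\sum\mathsf B_L\varphi\,dW_L$, with independent real Brownian motions $W_L$, has a unique solution that is continuous in $\mathcal H$ and square integrable in $\mathcal V$ on bounded time intervals. Itô's formula for the squared norm holds for all processes of this class, and by polarization for scalar products.

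Apply this to
$$
d\varphi=-\Big(iH(\lambda)+\tfrac12\sum_LL(-\lambda)^\dagger L(\lambda)\Big)\varphi\,dt+\sum_LL(\lambda)\varphi\,dW_L. \tag{16}
$$
The left side of the coercivity condition is $\mathcal Q$. Take first $G=0$, so that (15) applies. By (13), $\psi=m^{-1}\varphi$ solves
$$
d\psi=-\Big(iH+\tfrac12\sum_LL^\dagger L\Big)\psi\,dt+\sum_LL\psi\,dW_L. \tag{17}
$$
Itô's formula shows that (17) conserves $\mathbb E\|\psi\|^2$. This gives existence and uniqueness in the same class, for initial vectors in the dense range of $m^{-1}$.

Finally, $\mathbb E|\psi_t\rangle\langle\psi_t|$ is the minimal solution of (2) (compare [22]). Indeed, the closed sectorial form $iH+\frac12\sum L^\dagger L$ generates a contraction semigroup $S_t$, and
$$
\psi_t=S_t\psi_0+\sum_L\int_0^tS_{t-t'}L\psi_{t'}\,dW_L .
$$
Project this identity onto the successive Wiener chaoses. Itô's isometry then gives, term by term, the Dyson series that defines the minimal solution. Thus $e^{t\mathcal L}$ preserves the trace on a dense set, hence everywhere.

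### A.5 Readout and initial state

We use the stabilizer subsystem decomposition [23]. Write $\bar\psi_\infty$ for the ideal grid state encoding $\bar\psi\in\mathbb C^{2^k}$. For any Borel fundamental domain $\mathcal F$ of $\Lambda^\perp$, the map
$$
f\otimes\bar\psi\mapsto\int_{\mathcal F}f(x)D(x)\bar\psi_\infty\,dx
$$
is a constant multiple of a unitary from $L^2(\mathcal F)\otimes\mathbb C^{2^k}$ onto $\mathcal H$. Choose $\mathcal F$ with $\mathcal F\cap\Omega_{10}\subset\Omega'$.

The channel $\mathrm{Dec}$ applies the random displacement $D(y)$ of (6) and traces out $L^2(\mathcal F)$. For a logical observable $O$ with $\|O\|\le1$, possibly acting also on the reference, put
$$
Z=I\otimes O,\qquad\tilde Z=\mathrm{Dec}^*(O)=\mathbb E\,D(y)^\dagger ZD(y).
$$

For every $x\in\Omega'$, we have $ZD(x)\bar\psi_\infty=D(x)(O\bar\psi)_\infty$, because translations by $\Lambda$ only produce phases independent of $\bar\psi$. Hence, for $j\le9$,
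$$
T\Pi_j=\Pi_{j+1}T\Pi_j,\qquad[Z,T]\Pi_j=0 \tag{18}
$$
whenever $T=D(y)$ with $\|y\|_1\le\vartheta n$. The same holds for every bounded $T$ acting on at most $\vartheta n/(2\sqrt\pi)$ modes. Indeed, displacements of those modes can be reduced modulo $2\sqrt\pi$, and their span is weakly dense.

By (6) and (18), $\|(\tilde Z-Z)\Pi_8\|\le2e^{-2n}$. Moreover, $\tilde Z$ preserves $\mathcal V$, and
$$
[\tilde Z,U_g]=\mathbb E\Big[\big(1-\varpi_{z_g}(y)\big)\big(D(y)^\dagger ZD(y)-Z\big)\Big]U_g .
$$
Now use (13) at $\lambda=0$, where the $T_i$ act on boundedly many modes. For each $L$, and likewise for each $H_\alpha$, we obtain
$$
[\tilde Z,L]=\sum_iY_iU_{g_i},\qquad\|Y_i\|\le C_\varepsilon,\qquad\|Y_i\Pi_7\|\le C_\varepsilon e^{-n}. \tag{19}
$$

We turn to the encoding. For one mode, $E_\varepsilon$ is proportional to $\int e^{-|x|^2/(4\tanh(\varepsilon/2))}D(x)\,dx$. Fix a small constant $\delta$. Truncating this Gaussian to $\|x\|_\infty\le\delta$ defines an isometry $\mathsf I:\mathbb C^2\to L^2(\mathbb R)$ in the one-mode subsystem decomposition. The sum of the $L^2$ norms of the discarded parts, taken cell by cell, is relatively small when $\varepsilon\to0$.

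For small $\varepsilon$ and then small $\lambda$, both $\mathsf J'=\mathsf J_\varepsilon$ and $\mathsf J'=m_j\mathsf J_\varepsilon$ therefore satisfy $\|\mathsf J'-\mathsf I\|\le\delta$. The smallest singular value of $\mathsf J'^{\otimes n}$ is at least $(1-\delta)^n$, and
$$
\mathsf J'^{\otimes n}=\sum_{S}T_S\,\mathsf I^{\otimes n},\qquad T_S=\bigotimes_{j\in S}(\mathsf J'-\mathsf I)\mathsf I^\dagger,\qquad\|T_S\|\le\delta^{|S|}. \tag{20}
$$

Take $\mathsf J'=\mathsf J_\varepsilon$, and restrict to the qubit code. There $Z\,\mathsf I^{\otimes n}=\mathsf I^{\otimes n}O$. By (18), the same relation holds for the terms of (20) with $|S|\le\vartheta n/(2\sqrt\pi)$. The remaining terms have total norm at most $e^{-\vartheta n/(2\sqrt\pi)}(1+e\delta)^n$. Thus
$$
\|\tilde Z\mathsf J-\mathsf JO\|\le Ce^{-cn}(1+e\delta)^n,
$$
with $c$ independent of $\delta$.

Using this bound and its adjoint, $\mathsf J^\dagger\mathsf J$ commutes with every $O$ up to $Ce^{-cn}(1+e\delta)^{2n}$. Take $\delta$ small and average over unitary conjugations. This shows that $\mathsf J^\dagger\mathsf J$ is scalar up to a relative error $Ce^{-c'n}$. For the encoding $\psi_0$ of a unit vector $\bar\psi$, we conclude that
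$$
\big|\langle\psi_0,\tilde Z\psi_0\rangle-\langle\bar\psi,O\bar\psi\rangle\big|\le Ce^{-c'n}. \tag{21}
$$

Now take $\mathsf J'=m_j\mathsf J_\varepsilon$. By lemma 3(c), the term $S$ of (20), applied to the qubit code, has its range in the spectral subspace $G\le C(1+\delta n+|S|)$. The unit vector $\chi_0=m\psi_0/\|m\psi_0\|$ therefore satisfies
$$
\|e^{G}\chi_0\|\le Ce^{C\delta n}(1+\delta e^C)^n(1-\delta)^{-n}\le Ce^{vn}
$$
for small $\delta$. Jensen's inequality gives $\|e^{\lambda G}\chi_0\|\le Ce^{\lambda vn}$.

On the one-mode codespace, the photon number is $O(1/\varepsilon)$ and $\omega(x)\le C\varepsilon|x|$. By lemma 3(a), $m_j$ restricted to that space has squared norm at most $1+C\lambda\sqrt\varepsilon+C_\varepsilon\lambda^2$. Altogether,
$$
\|m\psi_0\|\le e^{\lambda vn},\qquad\|M\psi_0\|\le Ce^{2\lambda vn}. \tag{22}
$$

### A.6 Conservation of logical observables

Estimate (14) gives no decay outside $\Omega_7$, so we absorb the state there. Let $\varphi$ solve (16) with the additional drift $-n\Pi_{\rm out}\varphi\,dt$ and with $\varphi_0=M\psi_0$. Put
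$$
\chi=e^{-\lambda G}\varphi,\qquad\tilde\psi=M^{-1}\varphi=m^{-1}\chi .
$$
Then $\chi$ solves the same equation with $G=0$. The vector $\tilde\psi$ solves (17) with the source $-nM^{-1}\Pi_{\rm out}\varphi$. Let $\psi$ solve (17) from $\psi_0$. We work on the maximal initial time interval on which $\mathbb E\|\tilde\psi\|^2\le4$.

*Bound on $\chi$.* By (15), $\mathbb E\|\chi\|^2$ can increase only at times when $\mathbb E\mathcal K(\chi)\le\varepsilon n\,\mathbb E\|\chi\|^2$. At such a time, write $\langle Y\rangle=\mathbb E\langle\chi,Y\chi\rangle/\mathbb E\|\chi\|^2$. The positive operators $m_jm_j^\dagger$ commute. Jensen's inequality and $\log x\le x-1$ give
$$
\log\frac{\mathbb E\|\chi\|^2}{\mathbb E\|\tilde\psi\|^2}\le\sum_j\big(\langle m_jm_j^\dagger\rangle-1\big)\le2\lambda\mu\langle\mathbf w\rangle+C_\varepsilon\lambda^2n .
$$
The second inequality is Taylor's formula, justified by lemma 3(a). Since $\omega(x)\le C(\varepsilon^{1/4}+\varepsilon^{-3/4}(\varepsilon x)^4)$, we have $\langle\mathbf w\rangle\le C\varepsilon^{1/4}n$. The right side is thus at most $2\lambda vn$. With (22), this proves $\mathbb E\|\chi\|^2\le4e^{2\lambda vn}$ throughout the interval.

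*Bound on $\varphi$.* By (7), $\|\Pi_1\varphi\|\le Ce^{\lambda vn}\|\chi\|$. The absorbing drift cancels the last term of (14). Integrating (14), and allowing constants to depend on the now fixed $\lambda$, we get
$$
\int_0^t\mathbb E\big(n\|\varphi\|^2+\mathcal K(\varphi)\big)\,dt'\le C_\varepsilon n(1+t)e^{4\lambda vn}. \tag{23}
$$

*Effect of the absorption.* By (7), $\|M^{-1}\Pi_{\rm out}\|\le e^{-7\lambda vn}$. Equation (17) conserves the mean square norm. Hence, by (23),
$$
\big(\mathbb E\|\psi_t-\tilde\psi_t\|^2\big)^{1/2}\le n\int_0^t\big(\mathbb E\|M^{-1}\Pi_{\rm out}\varphi\|^2\big)^{1/2}dt'\le C_\varepsilon n(1+t)e^{-5\lambda vn}. \tag{24}
$$
By continuity, our interval contains every $t$ for which the right side is less than one. For all other $t$, the bound (3) is trivial with $c\le\lambda v$ and a large enough prefactor.

*Drift of $\tilde Z$.* Itô's formula gives
$$
\frac d{dt}\mathbb E\langle\tilde\psi,\tilde Z\tilde\psi\rangle=\mathbb E\Big[\sum_L\operatorname{Re}\langle L\tilde\psi,[\tilde Z,L]\tilde\psi\rangle-i\langle\tilde\psi,[\tilde Z,H]\tilde\psi\rangle-2n\operatorname{Re}\langle\tilde Z\tilde\psi,M^{-1}\Pi_{\rm out}\varphi\rangle\Big].
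$$
The time integral of the last term is controlled by (24).

For the other terms, note that $\|L\tilde\psi\|\le\|L(\lambda)\varphi\|$ and $\|\tilde\psi\|\le\|\varphi\|$. In (19), write
$$
Y_iU_{g_i}\tilde\psi=\big(Y_ie^{-\lambda G}\big)\big(e^{\lambda G}m^{-1}e^{-\lambda G}\big)U_{g_i}(\lambda)\varphi .
$$
The first factor has norm at most $C_\varepsilon e^{-7\lambda vn}$, by (7) and (19). The second has norm at most $e^{\lambda vn}$, by lemma 3(d). By (13), these terms add up to at most
$$
C_\varepsilon e^{-6\lambda vn}\,\mathbb E\big(n\|\varphi\|^2+\mathcal K(\varphi)\big).
$$

Combining this with (21), (23) and (24), we obtain
$$
\big|\mathbb E\langle\psi_t,\tilde Z\psi_t\rangle-\langle\bar\psi,O\bar\psi\rangle\big|\le Ce^{-c'n}+C_\varepsilon n(1+t)e^{-2\lambda vn}.
$$
The supremum over unit vectors $\bar\psi$ and self-adjoint contractions $O$, on the logical and reference systems, is the diamond norm in (3). ∎

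## Appendix B. Proof of theorem 2

For a binary error $e$ of one Pauli type, let $|e|_R$ be its least weight modulo stabilizers. Let $\mathcal E(e)$ be the sum of the rates of the violated checks. Rates of checks will be positive integers.

A *system of moves* is an indexed list of nonempty sets of qubits, of bounded size, with each qubit in boundedly many. We say that a bounded family has the *descent property* if, for each Pauli type, there are a system of moves and constants $\delta,c>0$ such that:

> every error with $|e|_R\le\delta n$ admits at least $c|e|_R$ moves whose addition strictly lowers $\mathcal E$.

### B.1 Quantum Tanner codes

We use two published facts.

* For each prime $p\equiv1\pmod4$, there are arbitrarily large groups $\mathbb G$ with a symmetric generating set of size $d=p+1$ whose Cayley graph is non-bipartite and Ramanujan [24]. By the expander mixing lemma, in its bipartite double cover any $N\le|\mathbb G|/\sqrt d$ vertices span at most $2\sqrt d\,N$ edges.
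* There is $\rho_0>0$ such that, for all large $d$, there are codes $C_A,C_B\subset\mathbb F_2^d$ of dimensions $\lfloor d/4\rfloor$ and $d-\lfloor d/4\rfloor$ with the following property [25, theorem 1]. Every $d\times d$ matrix $x$ that is a sum of columns from $C_A$ and rows from $C_B$ is such a sum with at most $|x|/(\rho_0d)$ terms. The same holds for the pair $(C_A^\perp,C_B^\perp)$.

Recall the construction of [16]. The vertices form four copies $V_{00},V_{01},V_{10},V_{11}$ of $\mathbb G$. The qubits are the squares
$$
\{(x,00),(ax,01),(xb,10),(axb,11)\},
$$
for $x\in\mathbb G$ and generators $a,b$. The squares at a vertex form a $d\times d$ array, its *view*. The squares along an edge form a row or a column of the views at both ends. This line carries the code $C_B$ or $C_A$, respectively.

The $X$-checks are a basis of $C_A\otimes C_B$ in each view of $V_{00}\cup V_{11}$. The $Z$-checks are a basis of $C_A^\perp\otimes C_B^\perp$ in each view of $V_{01}\cup V_{10}$. Counting checks shows that the rate is at least $1/4$. We treat $X$ errors, the other type being symmetric.

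An *assignment* gives each edge $f$ a codeword $x_f$ on its line. The edge is *active* if $x_f\ne0$. Let $x_{\mathsf v}$ be the sum of the $x_f$ at a vertex $\mathsf v$. Let $x^{01}$ and $x^{10}$ be the sums over the edges meeting $V_{01}$ and $V_{10}$, and put $\Sigma=x^{01}+x^{10}=\sum_fx_f$.

Suppose we change the $x_f$ at one vertex while keeping $x_{\mathsf v}$ fixed. This adds the same $X$-stabilizer, possibly zero, to $x^{01}$ and $x^{10}$. Call the assignment *minimal* if no such change reduces the number of active edges.

The next claim is a form of the mismatch estimates of [16]. We include a proof.

**Claim.** *For $d$ large, a minimal assignment with $N\le|\mathbb G|/\sqrt d$ active edges has at least $\rho_0N/(2d)$ words among the $x_{\mathsf v}$ and $x_f$ whose addition lowers $|\Sigma|$.*

*Proof.* Call a vertex heavy if it meets at least $d^{3/4}$ active edges. There are at most $2Nd^{-3/4}$ heavy vertices. List the words $x_{\mathsf v}$ for heavy $\mathsf v$, and the words $x_f$ for active edges with no heavy end. By minimality and the second fact, their total weight is at least $\rho_0dN$.

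Call a square exceptional if it contains one of the following.

1. An edge with two heavy ends. Each vertex belongs to two double covers, so there are at most $8d^{-1/4}N$ such edges. They lie on at most $8d^{3/4}N$ squares.
2. Two opposite active edges. The edges of one direction and one label are the vertices of a double cover whose edges are squares. This gives at most $2\sqrt d\,N$ squares.
3. Two active edges meeting at a vertex that is not heavy. This gives at most $d^{3/4}N/2$ squares.

There are thus at most $11d^{3/4}N$ exceptional squares, each in at most eight listed words. Every other square in the support of a listed word belongs to the support of $\Sigma$. Therefore
$$
\sum_{\text{listed }x}\big(|\Sigma|-|\Sigma+x|\big)\ge(\rho_0d-176d^{3/4})N\ge\rho_0dN/2 .
$$
Each summand is at most $d^2$, which proves the claim. ∎

We fix such a $d$.

### B.2 Storing local guesses

Add two qubits in the state $|0\rangle$ for each square, and let $y^{01},y^{10}$ denote their $X$ errors. Use the following $Z$-checks, with $W$ a large constant:

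1. the Tanner checks of $V_{01}$ applied to $e+y^{01}$, and those of $V_{10}$ applied to $e+y^{10}$, with rate $W^2$;
2. the bits of $y^{01}+y^{10}$, with rate $W$;
3. the bits of $y^{01}$ and $y^{10}$, with rate $1$.

Do the same for $Z$ errors, with separate qubits in the state $|+\rangle$. The number of logical qubits is unchanged. The reduced weight of an $X$ error is $|e|_R+|y|$.

There are three kinds of moves:

1. change $y^{01}$ in one view of $V_{01}$, or $y^{10}$ in one view of $V_{10}$;
2. for an assignment $x$ supported on the edges at one vertex, add $x^{01}$ to $y^{01}$ and $x^{10}$ to $y^{10}$;
3. flip $e$, $y^{01}$ and $y^{10}$ on one square.

A move of kind $i$ leaves the checks of kinds less than $i$ unchanged. For $W$ large, it lowers $\mathcal E$ as soon as it lowers the number of violated checks of kind $i$. Let $n_i$ be the number of moves of kind $i$ that do so.

Take $e$ of least weight in its class, with $|e|+|y|\le\delta n$. At most $n_1$ views contain a violated check of kind 1. Replace $y$ by $e$ on those views, and call the result $\tilde y$. Then $|\tilde y+y|\le d^2n_1$.

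All checks of kind 1 are now satisfied. Hence there is an assignment with $x^{01}=e+\tilde y^{01}$ and $x^{10}=e+\tilde y^{10}$. It has at most $2d(2|e|+|y|)$ active edges, which is at most $|\mathbb G|/\sqrt d$ for small $\delta$.

Make this assignment minimal, and let $N$ be its new number of active edges. This changes $e$ only by a stabilizer, and keeps $\Sigma=\tilde y^{01}+\tilde y^{10}$. Thus $|e|_R\le|\tilde y|+dN$ and $|\Sigma|\le dN$.

At most $8d^2n_1$ words of the claim meet a square where $\Sigma$ differs from $y^{01}+y^{10}$. Hence $n_2\ge\rho_0N/(2d)-8d^2n_1$. Finally, $|y|\le2n_3+|y^{01}+y^{10}|$. These bounds give
$$
|e|_R+|y|\le C(n_1+n_2+n_3),
$$
which is the descent property.

### B.3 Reduction to single flips

Let the columns of binary matrices $\mathsf A$ and $\mathsf B$ be the moves for $X$ errors and $Z$ errors. Add one qubit for each move. Write an $X$ error as $(e,y,z)$ and a $Z$ error as $(e',y',z')$, where $y,y'$ are indexed by the columns of $\mathsf A$, and $z,z'$ by those of $\mathsf B$. Change coordinates by
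$$
\begin{aligned}
\bar e&=e+\mathsf Ay,&\bar y&=y,&\bar z&=z+\mathsf B^T\bar e,\\
\bar e'&=e'+\mathsf Bz',&\bar y'&=y'+\mathsf A^Te',&\bar z'&=z' .
\end{aligned}
$$
These maps are invertible and preserve the pairing between $X$ and $Z$ errors. They and their inverses have bounded row and column weights.

Impose the previous checks on $\bar e$ and $\bar e'$, with rates multiplied by a large constant. Impose the bits of $\bar z$ and $\bar y'$ as checks of rate one. In barred coordinates this is the previous code with ancillas in $|+\rangle$ and $|0\rangle$. So the family is bounded, $k$ is unchanged, and the length is multiplied by a bounded factor. The reduced weight of an $X$ error is comparable to $|\bar e|_R+|\bar z|$.

Flipping one bit of $y$ applies the corresponding move to $\bar e$ and changes boundedly many bits of $\bar z$. It lowers $\mathcal E$ whenever that move did. Flipping one bit of $z$ changes only the corresponding bit of $\bar z$. The bits of $z'$ and $y'$ play the same roles for $Z$ errors. The new family therefore has the descent property with single-qubit moves.

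### B.4 The continuous potential

Take this last family and $\gamma_0=1/8$. Put $\theta_j=\sqrt\pi x_j$ for $1\le j\le2n$. Averaging over signs gives
$$
\Phi(x)=\sum_a\gamma_a\Big(1-\prod_{j\in a}\cos\theta_j\Big)+\frac14\sum_j\sin^2\theta_j ,
$$
where $Z$-checks use position coordinates and $X$-checks use momentum coordinates.

Round $x$ to the pair of binary errors $e$ defined by $e_j=1$ when $\cos\theta_j<0$. Let $\mathcal E(e)$ and $|e|_R$ denote the sums over the two types. Then $\Phi\ge\mathcal E(e)+\frac14\sum\sin^2\theta_j$. A flip that lowers $\mathcal E$ touches a violated check. So the descent property gives $\mathcal E(e)\ge c|e|_R$ whenever $|e|_R\le\delta n$.

*Condition (A).* Take $v$ small. On $\{\Phi<10vn\}$, either $|e|_R\le\delta n/3$ or $|e|_R>\delta n$. At each point of this set, at most $40vn\le\delta n/3$ coordinates satisfy $\cos\theta_j=0$. Only those bits of $e$ can change in a small neighborhood of the point.

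The condition $|e|_R\le\delta n/3$ is therefore locally constant on this set. It holds on $\Lambda$, hence on $\Omega$. A point of $\Omega\cap\Lambda^\perp$ has $\mathcal E(e)=0$, hence $|e|_R=0$, and so lies in $\Lambda$.

*Condition (B).* As a function of one coordinate,
$$
\Phi=\text{const}-h_j\cos\theta_j+\tfrac14\sin^2\theta_j .
$$
With primes denoting derivatives in $\theta_j$, we have $\Phi''=\Phi'\cot\theta_j-\frac12\sin^2\theta_j$. Fix a small $\zeta>0$, and call $j$ *fractional* if $|\sin\theta_j|>\zeta$. For a fractional $j$,
$$
|\Phi'|\ge\zeta^3/4\qquad\text{or}\qquad\Phi''\le-\zeta^2/4 .
$$

Call $j$ *unstable* if its flip lowers $\mathcal E(e)$, and neither $j$ nor any coordinate sharing a check with it is fractional. At the nearest point of $\sqrt\pi\,\mathbb Z^{2n}$ we have $\Phi=2\mathcal E(e)$. Since the rates are integers, $h_j\cos\theta_j\le-1$ there, and $\Phi''\le-1/2$. For small $\zeta$, it follows that $\Phi''\le-1/4$ at $x$.

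Let $N_f$ and $N_u$ count the fractional and unstable coordinates. On $\Omega$, the descent property gives $\mathcal E(e)\le C|e|_R\le C(N_f+N_u)$. Hence
$$
\Phi(x)\le2\mathcal E(e)+CN_f+C\zeta^2n\le C(N_f+N_u)+C\zeta^2n .
$$
Choose $\zeta$ with $C\zeta^2\le v/2$. If $\Phi(x)\ge vn$, then $N_f+N_u\ge cn$. Since $\operatorname{Tr}A_-\ge\sum_j(A_{jj})_-$ for every symmetric matrix $A$, condition (B) follows. ∎

## Appendix C. Operator inequalities

We use a standard commutation rule. Let $p$ be self-adjoint and $Y$ bounded. Suppose that $Y(t)=e^{itp}Ye^{-itp}$ has a bounded holomorphic extension to a strip containing $is$. Then $Y$ preserves the domain of $e^{-sp}$, and $e^{-sp}Y=Y(is)e^{-sp}$ there. Unbounded multipliers of small exponential growth are handled by inserting a Gaussian cutoff and passing to the limit.

**Lemma 3.** *With $\omega$, $G$ and $m$ as in appendix A, the following hold.*

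*(a) Polynomials in the quadratures are tame. For $0<a\le1$ and $|z|\le ca$, the operators $e^{z\omega(Q_j)}$ and $e^{z\omega(P_j)}$ are bounded from $\|\cdot\|_a$ to $\|\cdot\|_{a/2}$, holomorphically in $z$.*

*(b) For one mode, let $f$ be bounded and holomorphic on $|\operatorname{Im}x|\le1$. For $|z|\le c$,*
$$
\|e^{z\omega(Q)}f(P)e^{-z\omega(Q)}\|\le C\sup|f| .
$$

*(c) A bounded operator $T$ on a set $S$ of modes connects only spectral subspaces of $G(X)$ at distance at most $C|S|$. For $|z|\le1$,*
$$
\|e^{zG}Te^{-zG}\|\le e^{C(1+|S|)}\|T\| .
$$

*(d) For small $\lambda>0$,* $\ \|e^{\lambda G}m^{-1}e^{-\lambda G}\|\le e^{C\lambda^2n}$.

*Proof.* (a) For real $b,b'$, Glauber's identity shows that $e^{b'P_i}e^{2bQ_j}e^{b'P_i}$ equals $e^{2bQ_j}e^{2b'P_i}$ up to a phase. Hence
$$
\|e^{bQ_j}e^{b'P_i}\varphi\|^2\le\|e^{2bQ_j}\varphi\|\,\|e^{2b'P_i}\varphi\| .
$$
This holds first for vectors regularized by Gaussians in $Q$ and $P$, and then in general by density.

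Let $f$ be a polynomial or $e^{z\omega}$. Then $e^{\pm aP_i/2}f(Q_j)=f(Q_j\mp ia\delta_{ij}/2)e^{\pm aP_i/2}$, and the shifted multiplier is bounded by a multiple of $e^{a|Q_j|/2}$. The displayed inequality controls the $P$-weights, and Cauchy–Schwarz controls the $Q$-weights. Exchanging $Q$ and $P$ gives the other case. Holomorphy follows from local boundedness and weak holomorphy.

(b) The operators $e^{\pm Q}f(P)e^{\mp Q}=f(P\pm i)$ are bounded. Therefore
$$
\|1_{[l,l+1)}(Q)\,f(P)\,1_{[l',l'+1)}(Q)\|\le Ce^{-|l-l'|}\sup|f| .
$$
Since $\omega$ is Lipschitz, Schur's test gives the claim.

(c) Modulo $2\sqrt\pi\,\mathbb Z^{2n}$, a displacement on $S$ has $\ell^1$-length at most $2\sqrt\pi|S|$. It therefore changes $G$ by at most $C|S|$. The span of these displacements is weakly dense in the bounded operators on $S$, which proves the first statement. The second follows by cutting the spectrum of $G$ into unit intervals and applying Schur's test.

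(d) Let $f=e^{-\lambda\mu\omega}$, so that $0<f\le1$ and $|f'|\le C\lambda$. Expand $G=\sum_lG_l$ in a Fourier series with respect to the momentum coordinate of mode $j$, whose period is $2\sqrt\pi$. Holomorphy gives $\sup|G_l|\le Ce^{-|l|}$ for $l\neq0$. Also $G_l(X)f(Q_j)=f(Q_j+\sqrt\pi l)G_l(X)$. Thus $\|[G,f(Q_j)]\|\le C\lambda$.

By (c), this commutator connects only spectral subspaces of $G$ at bounded distance. Consequently
$$
\big\|e^{\lambda G}f(Q_j)e^{-\lambda G}-f(Q_j)\big\|\le\int_0^\lambda\big\|e^{tG}[G,f(Q_j)]e^{-tG}\big\|\,dt\le C\lambda^2 .
$$
The same holds with $P_j$ in place of $Q_j$. The operator $m^{-1}$ is a product of $2n$ such factors. ∎
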